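# Locating least-distant lines and hyperplanes without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the problem of finding a line in the plane, or a hyperplane $H$ in $R^n$, which minimizes

$$f(H)=\sum_{m=1}^M w_m\, d(Ex_m,H)$$

for $M$ weighted points $Ex_m$. If $d$ comes from a block norm and $n$ is fixed, linear time is enough. We show that this depends on the symmetry of the distance.

Assume the Strong Exponential Time Hypothesis and fix $n\ge2$ and $\varepsilon>0$. Then $O(M^{n-\varepsilon})$ time is impossible for every asymmetric gauge whose support function is computable in polynomial time. The same holds for two such norms that are not proportional, even if only one facility uses the second norm. For any fixed finite family of rational polyhedral gauges the best exponent is therefore either $1$ or $n$, and it is $1$ exactly if all of them are multiples of one norm.

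In variable dimension the problem is NP-hard for the rectangular distance with one direction made cheaper. We also determine how much is lost by considering only hyperplanes spanned by the facilities.

## 1 Introduction

In line location a straight facility, such as a road or a pipeline, is placed close to a set of existing facilities. Schöbel [Sch96a] showed that for every norm some median line contains two of the existing facilities, which gives a polynomial algorithm. For block norms with $G$ extreme points, $O(GM)$ time suffices [Sch96b]. These results assume that all facilities use the same unit ball and that this ball is symmetric. Slopes and currents violate the second assumption, and different means of transport violate the first. We ask how far the results can be pushed without them.

The problem is formulated as follows. Let $B\subset R^n$ be compact and convex with the origin in its interior. Its *gauge* and its *support function* are

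$$\gamma(x)=\min\{\lambda\ge0: x\in\lambda B\},\qquad h(u)=\max_{x\in B}u\cdot x .$$

The gauge is a norm if $B=-B$, and it is called *asymmetric* otherwise. It is *computable* if $h(u)$ can be found to $L$ binary digits in time polynomial in $L$ and the length of the rational vector $u$. Rational polyhedral gauges are computable.

We are given existing facilities $Ex_1,\dots,Ex_M\in R^n$, each with a weight $w_m>0$ and a gauge. Among the hyperplanes

$$H_{u,b}=\{x: u\cdot x=b\},\qquad u\ne0,$$

we look for a solution of the

**Median-Problem:**
$$\min_H f(H),\qquad f(H)=\sum_{m=1}^M w_m\,d(Ex_m,H),\qquad d(Ex_m,H)=\min_{P\in H}\gamma(P-Ex_m),$$

where $\gamma$ is the gauge of the facility in question.

Our lower bounds in fixed dimension use the Strong Exponential Time Hypothesis (SETH) [IP01]. It says that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $\nu$ variables cannot be solved in $O(2^{(1-\varepsilon)\nu})$ time.

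A simple example shows what happens. A median line for the rectangular distance can be found in linear time. Now let travelling east cost half as much as travelling in the other three directions. Under SETH the problem then needs $M^{2-o(1)}$ time, and this is tight.

Section 2 collects earlier results. Section 3 contains the lower bounds. In Section 4 we match the main lower bound for polyhedral gauges and determine what remains of the incidence property of [Sch96a].

## 2 Known results for special distances

Two statements will guide us.

**Med1:** If the existing facilities affinely span $R^n$, some median hyperplane contains $n$ affinely independent ones.

**Lin:** For fixed $n$, a median hyperplane can be found with $O(M)$ arithmetic operations.

We write $r^+=\max\{r,0\}$ and $r^-=\max\{-r,0\}$, and we use the distance formula of [PC01].

**Lemma 1** *With $r=b-u\cdot Ex$ we have*
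$$d(Ex,H_{u,b})=\frac{r^+}{h(u)}+\frac{r^-}{h(-u)} .$$

*Proof:* The set $Ex+\lambda B$ meets $H_{u,b}$ if and only if $-\lambda h(-u)\le r\le\lambda h(u)$. q.e.d.

### 2.1 Norms

Med1 is true for all norms [Sch96a, Sch99]. For the Euclidean norm the weighted problem can be solved in $O(M^2)$ time in the plane [LC85, YKII88] and in $O(M^n)$ time in $R^n$ [HIIRY93]. An $\Omega(M\log M)$ lower bound for the planar case is given in [YKII88].

For block norms Lin is true [Sch96b, Sch99]. Indeed, $1/h(u)$ is the minimum of $1/|u\cdot v|$ over the vertices $v$ of $B$. So it is enough to solve, for each $v$, an $L_1$-regression problem with $u\cdot v=1$, and this takes linear time [Zem84]. The same argument gives a polynomial algorithm in variable dimension if the vertices of $B$ are listed.

### 2.2 Gauges and mixed norms

Plastria and Carrizosa [PC01] proved that for a single gauge some median hyperplane contains $n-1$ facilities. If the gauges differ, some median hyperplane contains at least one. See also [Sch99]. We know of no earlier result which excludes near-linear time for polyhedral gauges in a fixed dimension.

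The proofs in [Sch96a] rest on one fact: once the slope is fixed, all distances are the same multiple of the Euclidean ones. The following definition describes the failure of this fact.

**Definition 1** *A pair of gauges $(\gamma_1,\gamma_2)$ with support functions $h_1,h_2$ is called* unbalanced *if $h_1(u)/h_2(-u)$ is not constant on $R^n\setminus\{0\}$.*

The pair $(\gamma,\gamma)$ is unbalanced exactly if $\gamma$ is asymmetric, because the quotients at $u$ and $-u$ are reciprocal. Two norms form an unbalanced pair exactly if they are not proportional.

### 2.3 Related lower bounds

Quadratic lower bounds in the plane have traditionally been based on 3SUM. That problem now has subquadratic algorithms, and [Fis26] bases many of these bounds on a hypothesis about arithmetic progressions instead. For the related problem of zonotope containment, [FGHS26] obtains a conditional lower bound whose exponent is proportional to the dimension.

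Three ideas in our proof come from elsewhere.

- Encoding Boolean data by Chinese remainders is used for SETH lower bounds in [Che20]; see also [SXY26]. Lemma 2 is a variant of this device.
- A single concave square, or a single product, can make a convex program NP-hard [PV91, Mat96].
- Nested zigzags produce zonotopes with large planar sections [RWZ09]. Lemma 3 uses an algebraic form of such zigzags.

## 3 Locating a hyperplane with an unbalanced pair of gauges

We first write satisfiability as a problem on a grid. Then we write that problem as the minimization of a sum of absolute values minus one square. Ordinary facilities supply the absolute values, and two special facilities supply the negative square. Throughout, $\|\cdot\|$ is the $l_1$ norm.

### 3.1 A problem on a grid

**Definition 2** *A* grid problem *consists of positive integers $D,T,A$ and $N\ge2$, vectors $a_1,\dots,a_T\in Z^D$ with $\|a_t\|\le A$, and tables $\varphi_t:\{-AN,\dots,AN\}\to\{0,1\}$. It asks for the minimum $\Phi^*$ of*
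$$\Phi(x)=\sum_{t=1}^T\varphi_t(a_t\cdot x),\qquad x\in\{0,\dots,N-1\}^D .$$

**Lemma 2** *Fix $D$ and $k$. From a $k$-CNF formula with $\nu$ variables and $T$ distinct clauses one can construct a grid problem with*
$$N=2^{\nu/D+O(\sqrt\nu)},\qquad A=2^{O(\sqrt\nu)},$$
*such that $\Phi^*$ is the least number of clauses violated by an assignment. This takes time $N2^{O(\sqrt\nu)}$.*

*Proof:* Let $\beta=\lceil\sqrt\nu\rceil$. Divide the variables evenly into $D$ groups, and divide each group into as few blocks of at most $\beta$ variables as possible. Give each block its own prime between $2^\beta$ and $2^{\beta+1}$. For large $\nu$ there are enough such primes. Multiply the primes within each group, and let $N$ be the largest of these $D$ products. Then $N=2^{\nu/D+O(\sqrt\nu)}$.

A grid point $x$ defines an assignment: a block of group $j$ with prime $p$ receives the lowest binary digits of $x_j \bmod p$. By the Chinese remainder theorem every assignment occurs.

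For clause $t$, let $P_j$ be the product of the primes of those blocks of group $j$ which meet the clause. Put $P=P_1\cdots P_D\le2^{k(\beta+1)}$ and
$$a_t=(P/P_1,\dots,P/P_D).$$
Then $a_t\cdot x\equiv(P/P_j)x_j \pmod{P_j}$, and $P/P_j$ is invertible modulo $P_j$. So $a_t\cdot x$ determines all residues $x_j\bmod P_j$, and with them the truth value of the clause. Let $\varphi_t$ be $1$ if these residues violate the clause and $0$ otherwise. Since $T$ is polynomial in $\nu$, the tables can be written down in the stated time. q.e.d.

### 3.2 A convex function minus one square

**Lemma 3** *From a grid problem one can compute a number $\mu>0$, a linear function $s(z)=\sum_j\lambda_jz_j$ with $\lambda_j>0$ and $\sum_j\lambda_j=1$, and affine functions $\ell_0,\dots,\ell_K$ on $R^D$ with $K=O(D^2TAN)$, such that $S=\ell_0+\sum_{m=1}^K|\ell_m|$ satisfies*
$$\min_{z\in[0,1]^D}\big(S(z)-s(z)^2\big)=\mu\,\Phi^* .$$
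*All these data are rational. Their numerators and a common denominator are bounded by $(N^DTA)^{O(1)}$.*

*Proof:* Let $q$ be the piecewise linear function which agrees with $r^2$ at the integers. Then
$$q(r)=r^2+\psi(r),\qquad \psi(r)=\{r\}(1-\{r\}),$$
where $\{r\}$ is the fractional part. The function $\psi$ is an increasing concave function of $\operatorname{dist}(r,Z)$ and vanishes on $Z$. Hence it is even and subadditive. Moreover $\operatorname{dist}(r,Z)\le2\psi(r)$.

We work on $X=[0,N-1]^D$. Put $R=3N$ and $v_{D+1}=0$, and define linear functions of $x$ by
$$y_j=v_{j+1}/R,\qquad v_j=3x_j+y_j\qquad(j=D,\dots,1).$$
By induction, $0\le y_j\le1$ and $0\le v_j\le R$ on $X$. Let
$$G_0(x)=\sum_{j=1}^D R^{2-2j}\big(6q(x_j)+3q(x_j+y_j)-3y_j\big).$$
The sum $\sum_jR^{2-2j}(v_j^2-y_j^2)$ telescopes to $v_1^2$. Also,
$$6x_j^2+3(x_j+y_j)^2-3y_j+y_j^2-(3x_j+y_j)^2=3y_j^2-3y_j=-3\psi(y_j).$$
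Together these give
$$G_0-v_1^2=\sum_jR^{2-2j}\big(6\psi(x_j)+3\psi(x_j+y_j)-3\psi(y_j)\big).$$
This vanishes at the grid points. Since $\psi(y_j)\le\psi(x_j+y_j)+\psi(x_j)$, we have on all of $X$
$$G_0-v_1^2\ \ge\ 3R^{2-2D}\sum_j\psi(x_j).\tag{1}$$

Next extend $\varphi_t$ by linear interpolation. The extension is $1$-Lipschitz. The function $q+\varphi_t$ is convex, because its second differences are at least $2-2=0$. With $a=a_t$ put
$$G_t(x)=(q+\varphi_t)(a\cdot x)+\sum_{i<j}q(a_ix_i-a_jx_j)-D\sum_ja_j^2\,q(x_j).$$
The quadratic parts cancel, since
$$(a\cdot x)^2+\sum_{i<j}(a_ix_i-a_jx_j)^2=D\sum_ja_j^2x_j^2 .$$
So $G_t(x)=\varphi_t(a\cdot x)$ at the grid points. For $x\in X$ with nearest grid point $\hat x$ we have $|a\cdot x-a\cdot\hat x|\le2A\sum_j\psi(x_j)$, and therefore
$$G_t(x)\ \ge\ \varphi_t(a\cdot x)-DA^2\sum_j\psi(x_j)\ \ge\ \varphi_t(a\cdot\hat x)-3DA^2\sum_j\psi(x_j).\tag{2}$$

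Now let
$$\mu'=\frac{R^{2-2D}}{DTA^2},\qquad G=G_0+\mu'\sum_{t=1}^TG_t .$$
By (1) and (2), $G(x)-v_1(x)^2\ge\mu'\Phi(\hat x)$, with equality at the grid points. Thus $\min_X(G-v_1^2)=\mu'\Phi^*$.

The terms $q(x_j)$ are the only nonlinear ones which occur with a negative sign. Their total coefficient in $G$ is at least $6R^{2-2D}-\mu'DTA^2>0$. Hence $G$ is a linear function plus $O(D^2T)$ convex piecewise linear functions, each of one linear form $r$. On $X$ these forms take values in $[-AN,AN]$, and all breakpoints are integers. Each of these functions therefore equals, on $X$, an affine function plus a non-negative combination of the $|r-i|$ with $i\in Z$, $|i|\le AN$.

Finally substitute $x=(N-1)z$. With $v^*=v_1(N-1,\dots,N-1)$ take
$$s=v_1/v^*,\qquad S=G/(v^*)^2,\qquad \mu=\mu'/(v^*)^2 .$$
The bound on the numbers can be read from the formulas. q.e.d.

### 3.3 Where the square comes from

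A support function can have a dense set of corners, so we cannot simply expand it at a fixed point. The next lemma finds a short segment of normal vectors on which the first-order imbalance dominates all second-order effects.

**Lemma 4** *Let $(\gamma_1,\gamma_2)$ be an unbalanced pair of computable gauges on $R^n$, $n\ge2$. There are linearly independent rational vectors $u_0,u_1$ and constants $C_0,\delta_0>0$ with the following property. For every $\delta=2^{-i}\le\delta_0$ one can compute, in time polynomial in $i$, rational numbers $\sigma\in[0,1]$ and $c_0,c_1,c_2,\kappa$ of $O(i)$ bits such that, with*
$$U(s)=u_0+(\sigma+\delta s)u_1,\qquad \omega(s)=\frac{c_1s}{h_1(U(s))}+\frac{c_2(1-s)}{h_2(-U(s))},$$

1. *$c_0,c_1,c_2$ are within $\delta^2$ of $h_1(-U(0))$, $h_1(U(1))$, $h_2(-U(0))$, respectively;*
2. *$\delta/C_0\le\kappa\le C_0\delta$;*
3. *$|\omega(s)-1-\kappa s(1-s)|\le C_0\delta^2$ for $0\le s\le1$.*

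*Proof:* Constants in this proof depend only on the gauges. By continuity we can choose linearly independent rational vectors $u_0,u_1$ such that $h_1(u)/h_2(-u)$ is larger at $u_0+u_1$ than at $u_0$. The functions
$$g_1(\sigma)=h_1(u_0+\sigma u_1),\qquad g_2(\sigma)=h_2(-u_0-\sigma u_1)$$
are convex, positive and Lipschitz on $[0,2]$. Their quotient $\rho=g_1/g_2$ is Lipschitz as well, and $\rho(1)-\rho(0)\ge2\alpha$ for some rational $\alpha>0$.

With $g=g_1+g_2$ let
$$\Delta(\sigma)=\frac{g(\sigma+\delta)-g(\sigma)}{\delta}.$$
This function is non-decreasing and bounded on $[0,1]$, independently of $\delta$. So there is a rational constant $\theta>0$ such that $\chi=\rho-\theta\Delta$ satisfies $\chi(1)-\chi(0)\ge\alpha$.

Let $\tilde\chi$ be a fixed computable approximation of $\chi$ with error at most $\alpha\delta/8$. Bisect $[0,1]$ $i$ times, always keeping a half on which $\tilde\chi$ increases most. On the final interval $[\sigma,\sigma+\delta]$, $\tilde\chi$ increases by at least $3\alpha\delta/4$, so $\chi$ increases by at least $\alpha\delta/2$. This means
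$$\rho(\sigma+\delta)-\rho(\sigma)\ \ge\ \alpha\delta/2+\theta\big(\Delta(\sigma+\delta)-\Delta(\sigma)\big).\tag{3}$$
The left side is $O(\delta)$. Hence the two non-negative numbers
$$g_j(\sigma+2\delta)-2g_j(\sigma+\delta)+g_j(\sigma),\qquad j=1,2,$$
are $O(\delta^2)$.

On $[\sigma,\sigma+\delta]$ the convex function $g_j$ lies below its chord and above the extension of its chord over $[\sigma+\delta,\sigma+2\delta]$. There these two lines differ by at most the second difference just estimated. If we define $\pi_j=O(1)$ by $g_j(\sigma+\delta)=g_j(\sigma)(1+\pi_j\delta)$, we obtain
$$g_j(\sigma+\delta s)=g_j(\sigma)(1+\pi_j\delta s)+O(\delta^2)\qquad(0\le s\le1).$$
By (3),
$$\frac{1+\pi_1\delta}{1+\pi_2\delta}=\frac{\rho(\sigma+\delta)}{\rho(\sigma)}\ge1+\Omega(\delta),$$
so $\pi_1-\pi_2$ is bounded below by a positive constant.

Choose $c_0,c_1,c_2$ as in the first assertion. Then
$$\omega(s)=s\,\frac{1+\pi_1\delta}{1+\pi_1\delta s}+\frac{1-s}{1+\pi_2\delta s}+O(\delta^2)=1+\delta(\pi_1-\pi_2)\,s(1-s)+O(\delta^2).$$
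We take for $\kappa$ a rational number within $\delta^2$ of $\delta(\pi_1-\pi_2)$. q.e.d.

### 3.4 Placing the facilities

Complete $u_0,u_1$ to a rational basis $u_0,\dots,u_{n-1}$ of $R^n$. Choose $\Gamma$ with
$$\|u\|/\Gamma\le h_j(u)\le\Gamma\|u\|\qquad(j=1,2).$$
Let $Q\ge2$ be an upper bound for

- the numbers $n$, $K$, $\Gamma$, $C_0$ and $1/\delta_0$;
- the numerators and the common denominator in Lemma 3;
- the numerators and denominators of the entries of the basis matrix and of its inverse.

We write $O^*(x)$ for a quantity of absolute value at most $Q^cx$, where $c$ is an absolute constant. We then take for $\delta$ a power of two close to $Q^{-c'}$, where the absolute constant $c'$ is large enough for the finitely many estimates below.

Put
$$[r]=r^+/c_1+r^-/c_0 .$$
By Lemma 1, this is the cost of a residual $r$ under $\gamma_1$, up to a factor $1+O^*(\delta)$, whenever the normal vector is $U(s)$ with $0\le s\le1$.

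Positive weights will allow only affine functions which do not decrease in a certain direction $\xi$. The next lemma shows that this is no obstacle. We denote by $\bar z$ the point of $[0,1]^D$ nearest to $z$.

**Lemma 5** *Let $\xi\in R^D$ be rational. One can compute a list $\mathcal L$ of $K+2D+1$ affine functions and a number $\Lambda_0=O^*(1)$ with the following properties. The functions have coefficients $O^*(1)$ and are non-decreasing in direction $\xi$, and $\Lambda(z)=\sum_{\ell\in\mathcal L}[\ell(z)]$ satisfies*
$$\Lambda(z)=S(z)-s(z)+\Lambda_0\qquad\text{for } z\in[0,1]^D,\tag{4}$$
$$\Lambda(z)\ge\Lambda(\bar z)+2\|z-\bar z\|\qquad\text{for all } z\in R^D.\tag{5}$$

*Proof:* Change signs so that $\ell_1,\dots,\ell_K$ are non-decreasing in direction $\xi$. With $\alpha=(1/c_0+1/c_1)/2$, the difference $[r/\alpha]-|r|$ is linear in $r$. We put the functions $\ell_m/\alpha$ into $\mathcal L$. The remainder
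$$\ell^*=S-s-\sum_{m=1}^K[\ell_m/\alpha]$$
is affine. Choose $E=O^*(1)$ with $\ell^*+E\ge0$ on the cube. Add $c_1(\ell^*+E)$ to $\mathcal L$ if it is non-decreasing in direction $\xi$, and add $-c_0(\ell^*+E)$ otherwise. In both cases the contribution on the cube is $\ell^*+E$.

Let $E'=O^*(1)$ exceed by at least $2$ the Lipschitz constant of the sum constructed so far. For each $j$, let $\zeta$ be one of $z_j$ and $1-z_j$ which is non-decreasing in direction $\xi$. Add $E'c_1\zeta$ and $E'c_0(\zeta-1)$ to $\mathcal L$. These two functions contribute exactly $E'$ if $0\le z_j\le1$, and at least $E'(1+|z_j-\bar z_j|)$ in general. This gives (4) with $\Lambda_0=E+DE'$, and it gives (5). q.e.d.

**Lemma 6** *Let the data of Lemma 4 be available, and let a grid problem with $D=n$ be given. In time $M(\log Q)^{O(1)}n^{O(1)}$ one can construct $M=O(D^2TAN)$ facilities in $R^n$ such that*

1. *one facility uses $\gamma_2$ and all others use $\gamma_1$;*
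2. *the facilities are distinct, and their coordinates and weights are integers of $O(\log Q)$ bits;*
3. *$\Phi^*$ can be recovered from any approximation of $\min f$ with relative error at most $Q^{-c''}$, where $c''$ is an absolute constant.*

*For fixed $n\ge3$ and fixed gauges, the same is true for grid problems with $D=n-1$, and then all weights can be taken equal to $1$.*

*Proof:* We first treat $D=n$. Since $\lambda_1>0$, we may use $(s,z_2,\dots,z_n)$ as coordinates of $z$. Let $\xi$ be the direction in which the last of these coordinates increases while the others stay fixed. With $\eta=\delta^4$ put
$$u(z)=U(s)+\eta\sum_{j=2}^{n-1}z_ju_j,\qquad b(z)=z_n .$$
The hyperplanes $H_{u(z),b(z)}$ are all those whose normal vector has a non-zero $u_0$-component. They are dense, and $f$ is continuous. Hence $\min f=\inf_zF(z)$, where $F(z)=f(H_{u(z),b(z)})$.

**The facilities.** We create one facility for each of the affine functions
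$$c_1s,\qquad c_2(s-1),\qquad \kappa\ell\quad(\ell\in\mathcal L).\tag{6}$$
The second one uses $\gamma_2$, and the others use $\gamma_1$. A function in (6) has the form
$$\ell=p_0+p_1s+\sum_{j=2}^np_jz_j\qquad\text{with } p_n\ge0 .$$
Its facility gets the weight $w=p_n+\eta$. Its position $Ex$ is the solution of
$$(u_0+\sigma u_1)\cdot Ex=-\frac{p_0}{w},\qquad \delta u_1\cdot Ex=-\frac{p_1}{w},\qquad \eta u_j\cdot Ex=-\frac{p_j}{w}\quad(2\le j\le n-1).$$
Then
$$w\,\big(b(z)-u(z)\cdot Ex\big)=\ell(z)+\eta\, b(z).$$
By Lemma 1, $F(z)$ is the sum of the costs of the residuals $\ell(z)+\eta b(z)$ at the normal vector $u(z)$. Let $F_0(z)$ be the corresponding sum for the residuals $\ell(z)$ at the normal vector $U(s)$. We claim that
$$\min f=V+O^*(\delta^2),\qquad\text{where } V=1+\kappa(\Lambda_0+\mu\Phi^*).\tag{7}$$
Note that $1\le V\le3/2$.

**Step 1: large $z$.** Let $\|z\|\ge\delta^{-2}$. By (5) and the first function in (6), the absolute values of the functions (6) add up to at least $(|s|+\delta\|z\|)/O^*(1)$. The terms $\eta b(z)$ change this sum by only $O^*(\delta^4\|z\|)$. All denominators in Lemma 1 are
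$$O^*(1+\delta|s|+\eta\|z\|)=O^*\big(\delta(|s|+\delta\|z\|)\big).$$
Therefore $F(z)\ge1/O^*(\delta)>2$.

**Step 2: small $z$.** Let $\|z\|\le\delta^{-2}$. Then $\eta b(z)$ and $\|u(z)-U(s)\|$ are $O^*(\delta^2)$. Since $U(s)$ has $u_0$-component $1$, we have $h_j(\pm U(s))\ge1/O^*(1)$. So
$$F(z)=(1+O^*(\delta^2))F_0(z)+O^*(\delta^2).$$
It remains to show that $F_0\le V+O^*(\delta^2)$ at some point of the cube, and that $F_0\ge V-O^*(\delta^2)$ everywhere.

**Step 3: inside the cube.** Here $0\le s\le1$, and the first two facilities contribute exactly $\omega(s)$ to $F_0$. The others contribute $\kappa(1+O^*(\delta))\Lambda(z)$. Lemma 4 and (4) give
$$F_0(z)=1+\kappa\big(\Lambda_0+S(z)-s^2\big)+O^*(\delta^2).$$
By Lemma 3, the minimum of $F_0$ on the cube is $V+O^*(\delta^2)$.

**Step 4: arbitrary $z$.** Let $s'$ be the point of $[0,1]$ nearest to $s=s(z)$, and put $t=|s-s'|$ and $\bar s=s(\bar z)$. Then
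$$|s'-\bar s|\le|s-\bar s|\le\|z-\bar z\| .$$
Each denominator at $U(s)$ is at most $1+O^*(\delta)t$ times the corresponding one at $U(s')$.

At the normal vector $U(s')$, the first two facilities cost at least $\omega(s')(1+t)$. For $s>1$ the first facility alone gives this amount, and for $s<0$ the second one does. Hence
$$(1+O^*(\delta)t)\,F_0(z)\ \ge\ \omega(s')(1+t)+\kappa(1-O^*(\delta))\Lambda(z).$$
By Lemma 4 we have $\omega(s')\ge1/2$ and
$$\omega(s')\ge1+\kappa\bar s(1-\bar s)-\kappa\|z-\bar z\|-O^*(\delta^2).$$
By (5),
$$(1-O^*(\delta))\Lambda(z)\ge\Lambda(\bar z)+\|z-\bar z\|-O^*(\delta).$$
Adding up and using (4) and Lemma 3 at $\bar z$, we get
$$(1+O^*(\delta)t)\,F_0(z)\ \ge\ V'+t/2,\qquad V'=V-O^*(\delta^2).$$
Since $V'\cdot O^*(\delta)\le1/2$, it follows that $F_0(z)\ge V'$. This proves (7).

**Rounding.** Consecutive values of $\Phi^*$ change $V$ by $\kappa\mu\ge\delta/O^*(1)$. So an approximation of $\min f$ with relative error $\delta^2$ determines $\Phi^*$.

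Round the weights, which are at least $\delta^4$, to multiples of $\delta^7$. Move the facilities by $O^*(\delta^3)$ to distinct points of $\delta^3Z^n$. The total weight is $O^*(1)$, so Lemma 1 shows that (7) still holds. Scaling now makes all data integers of $O(\log Q)$ bits and multiplies $f$ by a known factor.

**Equal weights.** For $D=n-1$ use the same $u(z)$, but put $b(z)=0$ and $\xi=0$. The linear system above with $w=1$ realizes every function in (6). Steps 1 to 4 are unchanged and prove (7) for the minimum over the hyperplanes through the origin.

Suppose that $M_0$ facilities have been created. Add $\lceil\Gamma^2\rceil M_0$ further facilities of weight $1$ and gauge $\gamma_1$ at the origin. Replacing $H_{u,b}$ by $H_{u,0}$ raises the cost of the old facilities by at most $M_0\Gamma|b|/\|u\|$. It lowers the cost of the new ones by at least the same amount. So some median hyperplane contains the origin, and (7) holds. The coordinates are then rounded and scaled as before. q.e.d.

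### 3.5 The lower bounds

**Theorem 1** *Let $n\ge2$, and let $(\gamma_1,\gamma_2)$ be an unbalanced pair of computable gauges on $R^n$. There is a constant $C$ such that, unless SETH fails, for no $\varepsilon>0$ can $\min f$ be computed with relative error $M^{-C}$ in $O(M^{n-\varepsilon})$ time. This holds for distinct facilities with integer coordinates and weights bounded by $M^C$, of which one uses $\gamma_2$ and all others use $\gamma_1$.*

*For $n\ge3$ and equal weights, the same is true with $O(M^{n-1-\varepsilon})$ in place of $O(M^{n-\varepsilon})$.*

*In particular, both statements hold for every computable asymmetric gauge used by all facilities, and for every two computable norms which are not proportional.*

*Proof:* We may assume $\varepsilon<1$. Let $D=n$ in the first case and $D=n-1$ in the second. Apply Lemmas 2, 3 and 6 to a $k$-CNF formula with $\nu$ variables. We obtain $M=2^{\nu/D+O(\sqrt\nu)}$ facilities. For large $\nu$ we have $Q\le M^{O(D)}$, with an exponent independent of $k$, and this determines $C$.

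An algorithm with running time $O(M^{D-\varepsilon})$ would then find the least number of violated clauses in time
$$2^{(1-\varepsilon/D)\nu+O(\sqrt\nu)}$$
for every fixed $k$. This contradicts SETH. q.e.d.

The proof shows that the weaker assumption obtained by putting Max-$k$-SAT in place of $k$-SAT is sufficient. It also needs no smoothness, and the gauge may be arbitrarily close to a block norm.

If the dimension is part of the input, the problem with rectangular distances is solved by $n$ linear programs. Changing one vertex of the unit ball has the following effect.

**Theorem 2** *If $n$ is part of the input, the weighted Median-Problem is NP-hard for the single gauge*
$$\gamma(x)=\tfrac12x_1^++x_1^-+|x_2|+\dots+|x_n| .$$

*Proof:* Take a 3-CNF formula with $n$ variables and $T$ clauses. Let $a_t$ have the entries $1,2,4$ at the variables of clause $t$, and zeros elsewhere. For $x\in\{0,1\}^n$, the number $a_t\cdot x$ determines whether the clause is violated. So we have a grid problem with $D=n$, $N=2$ and $A=7$.

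The support function is $h(u)=\max\{2u_1,-u_1,|u_2|,\dots,|u_n|\}$, where the indices here denote coordinates. As the first two basis vectors take $(\frac12,1,0,\dots,0)$ and $(\frac12,0,\dots,0)$, and complete them by unit vectors. With $\sigma=0$ we get $h(U(s))=1+\delta s$ and $h(-U(s))=1$ for $0\le s\le1$. For $c_1=1+\delta$ and $c_0=c_2=1$,
$$\omega(s)=1+\frac{\delta s(1-s)}{1+\delta s}.$$
Thus the conclusions of Lemma 4 hold in every dimension with $\kappa=\delta$ and $C_0=1$. Moreover $\Gamma=2n$ is admissible. Lemma 6 yields $O(n^2T)$ facilities whose data have $O(n+\log T)$ bits, and their optimal value decides satisfiability. q.e.d.

## 4 Algorithms and conclusions

For polyhedral gauges the exponent $n$ in Theorem 1 is attained by enumeration. This gives a complete classification.

**Theorem 3** *Fix $n\ge2$ and a finite family of rational polyhedral gauges on $R^n$. Let each facility use a gauge from this family, and let coordinates and weights be integers of $L$ bits.*

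1. *If all gauges in the family are multiples of one norm, then Lin is true.*
2. *Otherwise the Median-Problem can be solved in time $M^n(L+\log M)^{O(1)}$. Under SETH it cannot be solved in time $M^{n-\varepsilon}L^{O(1)}$ for any $\varepsilon>0$.*

*Proof:* In the first case the factors can be absorbed into the weights, and Section 2.1 applies. In the second case the family contains an asymmetric gauge or two norms which are not proportional. So Theorem 1 gives the lower bound.

For the upper bound, first merge coinciding facilities with the same gauge. Normalize $u$ so that one coordinate is $1$ and the others lie in $[-1,1]$. An optimal hyperplane meets the convex hull of the facilities, so $b$ is bounded too. This leaves $n$ boxes of dimension $n$.

Subdivide each box by the hyperplanes $b=u\cdot Ex_m$ and by the constantly many hyperplanes on which two linear pieces of some $h(\pm u)$ agree. This arrangement can be constructed and triangulated into $O(M^n)$ simplices in $O(M^n)$ steps [Ede87, Mat02].

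On each cell, Lemma 1 writes $f$ as a sum of constantly many quotients of affine functions. Their coefficients can be updated in constantly many operations when we pass to a neighbouring cell. Minimizing such a sum over a simplex is a semialgebraic problem of constant size. It can be solved exactly in time polynomial in the number of bits [BPR06]. q.e.d.

One may also keep the candidates given by Med1, although they need not contain an optimal solution for an asymmetric gauge. The loss can be expressed exactly by the *skewness*
$$\tau=\max_{u\ne0}\frac{h(u)}{h(-u)} .$$

**Theorem 4** *Let all facilities use one gauge of skewness $\tau$, and let them affinely span $R^n$. Then some hyperplane $H'$ through $n$ affinely independent facilities satisfies*
$$f(H')\le\frac{1+\tau}{2}\,\min f .$$
*For every $\tau\ge1$ there is a planar instance with a gauge of skewness $\tau$ for which this factor cannot be improved.*

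*Proof:* The equations $b=u\cdot Ex_m$ divide the $(u,b)$-space into pointed cones. Write an optimal $(u,b)$ as a sum $\sum_i(u^i,b^i)$ of non-zero vectors on extreme rays of its cone. Each $H_i=H_{u^i,b^i}$ contains $n$ affinely independent facilities. Put
$$p_i=\frac{h(u^i)}{\sum_jh(u^j)},\qquad q_i=\frac{h(-u^i)}{\sum_jh(-u^j)} .$$
The positive and the negative part of each residual are linear on the cone, and $h$ is subadditive. So Lemma 1 gives
$$f(H_{u,b})\ \ge\ \sum_i\min\{p_i,q_i\}\,f(H_i).$$

It remains to show $\sum_i\min\{p_i,q_i\}\ge2/(1+\tau)$. This is the estimate familiar from Birkhoff's contraction theorem, and we include the argument. Let $x$ and $y$ be the sums of $p_i$ and of $q_i$ over the indices with $p_i<q_i$. Then $\sum_i\min\{p_i,q_i\}=1-(y-x)$, and we may assume $y>x$. Put
$$\alpha=\sqrt{y(1-x)},\qquad \beta=\sqrt{x(1-y)} .$$
The definition of $\tau$ gives $\alpha\le\tau\beta$, and the Cauchy–Schwarz inequality gives $\alpha+\beta\le1$. Hence
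$$y-x=\alpha^2-\beta^2\le\frac{\alpha-\beta}{\alpha+\beta}\le\frac{\tau-1}{\tau+1},$$
as required.

For the example take $B=[-1,\tau]\times[-\tau,1]$, which has skewness $\tau$. Place a facility of weight $2\tau$ at $(0,0)$, and facilities of weight $1$ at $(1,0)$ and $(0,-1)$. By Lemma 1, each of the three lines through two facilities costs $1$. The line $x_1+x_2=0$ costs $2/(1+\tau)$. q.e.d.

Thus, under SETH, the linear-time algorithm for block norms extends to no other fixed family of rational polyhedral distances. Med1 survives for asymmetric gauges as an approximation with the sharp factor $(1+\tau)/2$.

Our construction needs an unbalanced pair, so it makes no statement about a single norm. It does not concern the center objective either. For equal weights we have only obtained the exponent $n-1$, and we do not know whether it is tight.
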